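# Global Convergence and Sample Complexity of a Trajectory-Level Constrained Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained cross-entropy method of Wen and Topcu ranks policies by feasibility first and by objective second. Its analysis does not show that a feasible policy is ever found. We apply the same ranking to single rollouts and fit the next policy to the selected trajectories. With exact updates, horizon $N$ and a finite action set $A$, this method is globally convergent in every environment. After $O(N\log|A|/\varepsilon)$ iterations, any return that some policy attains safely with probability $\rho+\varepsilon$ is attained safely with probability $\rho$. We then give a sampled version for environments whose transitions are linear in $D$ known features. It achieves the same guarantee with $\tilde O(N(ND+1/\varepsilon)\log|A|/\varepsilon^2)$ episodes and needs no feasible initial policy, resets or coverage assumption. Under the same assumptions, it handles $m$ expected-cost constraints with $\tilde O(mDN^2\log|A|/\varepsilon^2)$ episodes. The output is strictly feasible and is $\varepsilon$-optimal against all policies with constraint margin $\varepsilon$. These bounds are linear in $D$, whereas the earlier online bounds known to us are at least quadratic, even without constraints.**

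## I. Introduction

We consider an agent that must learn to control an unknown system over a finite horizon, subject to requirements on its whole trajectory. A robot may have to visit two regions in order, avoid an obstacle and stay within an energy budget. Such requirements are generally nonconvex and non-Markovian. The initial policy may satisfy them with exponentially small probability.

Wen and Topcu [1] asked for a reinforcement learning (RL) algorithm that gives priority to the constraint and can start from an infeasible policy. Their constrained cross-entropy (CCE) method samples policies, ranks them by feasibility and then by objective value, and fits a distribution to the parameters of the best ones. They proved that its iterates approach a chain recurrent set of an ordinary differential equation. This leaves open whether the limit is feasible or optimal, and how many episodes are needed. They also identified three limitations: sample efficiency, the need for accurate policy evaluations, and the restriction to one constraint.

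We show that feasibility-first selection does lead to global guarantees when the cross-entropy (CE) fit is applied to trajectories. The change matters: Section V gives a two-step problem on which the parameter fit of [1] converges to infeasible policies, even with infinitely many samples.

A natural objection is that a selected trajectory may owe its rank to luck. Our main inequality accounts for luck by a martingale that has mean one under every policy. The inequality needs no small step size and allows the value functions to change arbitrarily between iterations. It therefore accommodates both a moving selection threshold and a changing exploration bonus.

We make three contributions, all for finite action sets unless stated otherwise.

First, we prove that the exact iteration solves a joint chance-constrained problem, up to a slack $\varepsilon$ in the probability level, in $O(N\log|A|/\varepsilon)$ steps (Theorem 1). The environment may have continuous observations, hidden variables and arbitrary dependence on the past. The order $N/\varepsilon$ is tight for this iteration. A version for continuous actions compares with policies of bounded density.

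Second, we give a sampled algorithm for environments with linear transitions (Theorem 2). These include finite Markov decision processes (MDPs), linear MDPs with continuous states, and their products with finite automata. The algorithm explores by promoting trajectories that reach poorly sampled features. The promotion is proportional to the *square* of the usual confidence width, which makes the bound linear in $D$.

Third, under the same linearity assumption, we solve the expected-cost problem of [1] with any number of constraints, and return a strictly feasible policy (Theorem 3).

## II. Related Work

Analyses of CE methods over parameters often use stochastic approximation [1], [2]. Akimoto and Ollivier [3] proved that related updates improve a quantile of the objective. Recent work treats Gaussian updates on convex quadratics [4] and rankings with prioritized constraints [5]. The trajectory-level fit goes back to Mannor, Rubinstein and Gat [6]. Goschin, Weinstein and Littman [7] observed that CE with noisy evaluations optimizes a quantile rather than a mean. Our first criterion builds on their observation.

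For fixed weights, the fit is the expectation-maximization update of Dayan and Hinton [8], also called reward-weighted regression. Štrupl et al. [9] proved its global convergence for MDPs with a fixed reward and exact updates. Theorem 1 allows moving weights and gives a rate that does not depend on the environment. Telescoping a log-likelihood is a classical technique, used for the Blahut–Arimoto algorithm [10] and for natural policy gradients [11].

Linear MDPs were studied by Jin et al. [12]. With returns scaled to $[0,1]$, the minimax algorithms [13], [14] need $\tilde O(D^2N/\varepsilon^2)$ episodes, plus lower-order terms. The matching lower bound [15] uses exponentially many actions. Our unconstrained bound, $\tilde O(DN^2\log|A|/\varepsilon^2)$, is smaller when $N\log|A|\ll D$. For constrained linear MDPs, the primal-dual method of [16] needs a number of episodes cubic in $D$. For chance constraints, the model-free guarantee of [17] concerns stationarity.

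Two works are closest to our sampled algorithm. Liu et al. [18] combine optimism with fresh batches and obtain a dependence of $D^2/\varepsilon^3$. Luo, Wei and Lee [19] use bonuses to cancel variance terms in policy optimization. We borrow both ideas. What is new is that the CE update allows a constant step size while the bonus changes. For fixed $N$, $D$ and $A$, about $1/\varepsilon$ batches of about $1/\varepsilon$ episodes then suffice.

## III. Preliminaries

All spaces are standard Borel and all functions are measurable. A *history* is $h_t=(o_0,a_0,\dots,a_{t-1},o_t)$, with observations $o_j$ and actions $a_j\in A$. An *environment* specifies the law of $o_0$ and the law of $o_{t+1}$ given $(h_t,a_t)$. For a function $V$ of $h_{t+1}$, write
$$\mathcal TV(h_t,a_t)=\mathbb E[V(h_{t+1})\mid h_t,a_t].$$

A *policy* $\pi$ specifies the law of $a_t$ given $h_t$. It induces a law $P_\pi$ on *trajectories* $\tau=h_N$, with expectation $\mathbb E_\pi$. A *mixture* draws one policy at the start of an episode. Since histories include actions, every mixture has the trajectory law of some policy. When $A$ is finite we assume $|A|\ge2$.

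The following inequality is the basis of our guarantees.

**Lemma 1.** *Let $R(\tau)$ and $V_0(h_0),\dots,V_N(h_N)$ be positive, bounded and bounded away from zero, with $V_N\ge R$. For any policy $\pi^*$, let $\mu$ be the law with density $R/\mathbb E_{\pi^*}R$ with respect to $P_{\pi^*}$. Then*
$$\mathbb E_\mu\sum_{t=0}^{N-1}\log\frac{\mathcal TV_{t+1}(h_t,a_t)}{V_t(h_t)}\ \ge\ \log\frac{\mathbb E_{\pi^*}R}{\mathbb EV_0(h_0)}.$$

*Proof.* Let $X=\prod_{t<N}V_t/\mathcal TV_{t+1}$. Then
$$RX\le V_NX=V_0\prod_{t<N}\frac{V_{t+1}}{\mathcal TV_{t+1}}.$$
Factor $t$ has conditional mean one given $(h_t,a_t)$, whatever the policy. Integrating backward in time gives $\mathbb E_{\pi^*}[RX]\le\mathbb EV_0$. Thus $\mathbb E_\mu X\le\mathbb EV_0/\mathbb E_{\pi^*}R$. Apply Jensen's inequality to $-\log X$. □

## IV. Trajectory-Level Cross-Entropy Framework

### A. Problem Formulation

Let $J,Z_1,\dots,Z_m$ be trajectory functions with values in $[0,1]$, and let $d_i\in[0,1]$. Their values may be reported in the last observation, so they may depend on hidden variables. A trajectory is *safe* if $Z_i(\tau)\le d_i$ for all $i$. The feasibility-first ranking is given by the score
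$$Y(\tau)=\begin{cases}J(\tau)&\text{if }\tau\text{ is safe},\\ \min_i\,(d_i-Z_i(\tau))&\text{otherwise.}\end{cases}$$
For $\rho\in(0,1]$, define
$$q_\rho(\pi)=\max\{y:P_\pi(Y\ge y)\ge\rho\}.$$
Then $q_\rho(\pi)\ge0$ exactly when $\pi$ is safe with probability at least $\rho$. In that case, $q_\rho(\pi)$ is the largest return that $\pi$ attains safely with that probability.

**Problem 1** (joint chance constraint)**.** *Given $\rho\in(0,1)$, maximize $q_\rho(\pi)$ over all policies.*

**Problem 2** (expected costs)**.** *Maximize $G(\pi)=\mathbb E_\pi J$ over all policies, subject to $H_i(\pi)=\mathbb E_\pi Z_i\le d_i$ for all $i$.*

Problem 2 with $m=1$ is the problem of [1], without the restriction to a parameterized class.

### B. Surrogate Objective

Given $\pi_l$, put $y_l=q_\rho(\pi_l)$ and define the *elite weight*
$$W_l=\mathbf 1\{Y>y_l\}+\gamma_l\mathbf 1\{Y=y_l\},\tag{1}$$
where $\gamma_l\in[0,1]$ is chosen so that $\mathbb E_{\pi_l}W_l=\rho$.

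Fix $\kappa>0$. The law $(\kappa+W_l)P_{\pi_l}/(\kappa+\rho)$ mixes the elite law with the current law, using the learning rate $\rho/(\kappa+\rho)$. This is the smoothing used in [1]. Its CE projection onto policies maximizes
$$\mathbb E_{\pi_l}\Big[(\kappa+W_l)\sum_{t<N}\log\frac{d\pi}{d\pi_l}(a_t\mid h_t)\Big].$$
A maximizer is the conditional law of each action under the smoothed law:
$$\pi_{l+1}(da\mid h_t)=\frac{\mathcal TV_{t+1}(h_t,a)}{V_t(h_t)}\,\pi_l(da\mid h_t).\tag{2}$$
Here $V_N=\kappa+W_l$ and $V_t(h_t)=\int\mathcal TV_{t+1}(h_t,a)\,\pi_l(da\mid h_t)$. We call (1)–(2) the *exact iteration*.

### C. The Sampled Algorithm

To estimate (2) from episodes we use the following structure.

**Assumption 1.** *The set $A$ is finite. There are known statistics $s_t$ of $h_t$, with $s_N=(J,Z_1,\dots,Z_m)$, and known features $\phi_t(s,a)\in\mathbb R^D$ with the following property. For each $t<N$ and each bounded function $f$, some $\theta\in\mathbb R^D$ satisfies*
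$$\mathbb E[f(s_{t+1})\mid h_t,a_t]=\phi_t(s_t,a_t)^\top\theta\quad\text{for all }(h_t,a_t).$$

No norm bounds are required. Finite MDPs have this transition structure with $D=|S||A|$. If $J$ and the $Z_i$ are computed by a finite automaton that reads the states of a linear MDP, we append the automaton state to $s_t$. This multiplies $D$ by the size of the automaton. Corollary 1 treats additive rewards and costs.

We regard time as part of the state and write $x=(s,a)$. The *leverage* of $x$ with respect to vectors $\phi^1,\dots,\phi^k$ is
$$\ell(x)=\min\Big\{\|c\|_2^2:\sum_ic_i\phi^i=\phi(x)\Big\},\qquad\min\emptyset=\infty.$$
The leverage of a time-$t$ pair with respect to a batch of episodes uses their time-$t$ features.

For $\varepsilon,\delta\in(0,1)$, set
$$\begin{gathered}L=\lceil\log_2(144N/\varepsilon)\rceil,\qquad n=\lceil216NL^2D/\varepsilon\rceil,\qquad T=\lceil24N\log|A|/\varepsilon\rceil,\\ B=\lceil\log_2(2/\delta)\rceil,\qquad n'=\lceil8\varepsilon^{-2}\log(4BT/\delta)\rceil.\end{gathered}\tag{3}$$
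We take $\kappa=2$ and use a saturated version of $w\mapsto2+w$:
$$\psi(w)=\begin{cases}1&w\le-1,\\2+w&-1\le w\le1,\\3+(1-e^{-L(w-1)})/L&w\ge1.\end{cases}$$
This function is nondecreasing, takes values in $[1,4]$, and is concave on $[-1,\infty)$.

**Algorithm 1: Refit$(\pi,W)$.** The inputs are a policy $\pi(a\mid s)>0$ and a weight $W(s_N)\in[0,1]$.

1. Run $\pi$ for $L$ *pilot* batches of $n$ episodes. Let $\bar\ell(x)$ be the largest of the $L$ leverages of $x$. Put $b(x)=\min\{1,5L\bar\ell(x)\}$.
2. Run $\pi$ for a fresh *main* batch of $Ln$ episodes. Along each episode set
$$w_N=W(s_N),\qquad w_t=3b(x_t)+(1-b(x_t))\,w_{t+1}.$$
3. For each $t$, regress $w_{t+1}$ on $\phi_t(x_t)$ by minimum-norm least squares. Call the fitted function $\hat F$.
4. Put $\hat Q=\psi\big(3b+(1-b)\hat F\big)$. Return $\pi^+(a\mid s)\propto\pi(a\mid s)\hat Q(s,a)$.

With $b=0$ and exact regression, this is (2). Step 2 promotes the part of an episode that leads to a poorly sampled pair.

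**Algorithm 2: Trajectory-level CCE.** Perform $B$ independent runs, each starting from the uniform policy $\pi_0$. In each run, for $l=0,\dots,T-1$:

1. Run $\pi_l$ for $n'$ episodes. Attach an independent uniform label in $[0,1]$ to each. Sort them by decreasing score, and then by decreasing label.
2. Let $y_l$ be the score and $1-\gamma_l$ the label of the episode of rank $k=\lceil(\rho+\varepsilon/4)n'\rceil$. Define $W_l$ by (1).
3. Set $\pi_{l+1}=\text{Refit}(\pi_l,W_l)$.

Return the largest threshold $\hat y$ seen in any run, together with the policy $\hat\pi$ that produced it.

A policy is stored as a product of the functions $\hat Q$. The algorithm uses polynomially many arithmetic operations in $N,D,|A|,1/\varepsilon$ and $\log(1/\delta)$.

### D. Convergence Analysis

The first result makes no assumption on the environment.

**Theorem 1.** *The exact iteration has the following properties.*

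*(a) The sequence $q_\rho(\pi_l)$ is nondecreasing. In particular, once the chance constraint holds, it holds at every later iteration.*

*(b) Suppose that $P_{\pi^*}\le e^KP_{\pi_0}$ and $p=P_{\pi^*}(Y\ge y)>\rho$. Then $q_\rho(\pi_l)\ge y$ whenever*
$$l>\frac{(\kappa+p)(K+\log(1/p))}{p-\rho}.$$

*(c) Suppose that $A$ is finite, $\pi_0$ is uniform and $0<\varepsilon\le1-\rho$. Then*
$$q_\rho(\pi_l)\ge\sup_\pi q_{\rho+\varepsilon}(\pi)\qquad\text{for all }l>(\kappa+1)N\log|A|/\varepsilon.$$

The next two results count episodes. The notation $\tilde O$ hides factors polylogarithmic in $N$, $m$, $\log|A|$, $1/\varepsilon$ and $1/\delta$.

**Theorem 2.** *Under Assumption 1, let $0<\varepsilon\le1-\rho$. Algorithm 2 uses $\tilde O(N(ND+1/\varepsilon)\log|A|/\varepsilon^2)$ episodes. With probability at least $1-\delta$,*
$$q_\rho(\hat\pi)\ \ge\ \hat y\ \ge\ \sup_\pi q_{\rho+\varepsilon}(\pi).$$

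Thus $\hat\pi$ satisfies the chance constraint whenever some policy is safe with probability $\rho+\varepsilon$.

**Theorem 3.** *Under Assumption 1, suppose that some policy satisfies $H_i\le d_i-\varepsilon$ for $i=1,\dots,m$. Let $G^*_\varepsilon$ be the supremum of $G$ over such policies. Using Refit, one can find with $\tilde O(mDN^2\log|A|/\varepsilon^2)$ episodes a mixture $\hat\pi$ such that, with probability at least $1-\delta$,*
$$G(\hat\pi)\ge G^*_\varepsilon-\varepsilon,\qquad H_i(\hat\pi)\le d_i-\varepsilon/2\quad\text{for all }i.$$

If some policy has margin $\sigma\ge\varepsilon$ in every constraint, mixing with it shows that $G^*_\varepsilon$ is within $\varepsilon/\sigma$ of the optimal value of Problem 2.

*Proof of Theorem 1.* (a) Let $V_t$ be as in (2), and let $V'_t$ be the value of $\pi_{l+1}$ for the same terminal weight. If $V'_{t+1}\ge V_{t+1}$, then by the Cauchy–Schwarz inequality
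$$V'_t\ge\frac{\int(\mathcal TV_{t+1})^2\,d\pi_l}{V_t}\ge V_t.$$
Backward induction gives $P_{\pi_{l+1}}(Y\ge y_l)\ge\mathbb E_{\pi_{l+1}}W_l\ge\rho$.

(b) Suppose that $q_\rho(\pi_l)<y$. By (a), $y_j<y$ for every $j\le l$. Therefore
$$\kappa+W_j\ge R:=\kappa+\mathbf 1\{Y\ge y\}.$$
Apply Lemma 1 at each iteration $j<l$. The law $\mu$ is the same each time, so by (2) the inequalities telescope:
$$\mathbb E_\mu\log\frac{dP_{\pi_l}}{dP_{\pi_0}}\ge l\log\frac{\kappa+p}{\kappa+\rho}\ge l\,\frac{p-\rho}{\kappa+p}.\tag{4}$$
Moreover, $\mu\le\frac{\kappa+1}{\kappa+p}P_{\pi^*}\le(e^K/p)P_{\pi_0}$. By Jensen's inequality, the left side of (4) is at most $K+\log(1/p)$. This proves (b).

(c) The density in (4) is now at most $|A|^N$. Apply (4) to any $\pi^*$, with $y=q_{\rho+\varepsilon}(\pi^*)$ and $p\ge\rho+\varepsilon$. □

For the sampled algorithm, we first show that the promotion is small on average and usually dominates the regression variance.

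**Lemma 2.** *In Refit, let $\ell(x)$ be the leverage with respect to the main batch.*

*(a) For every fixed $x$, $\Pr(\ell(x)>\bar\ell(x))\le2^{-L}$.*

*(b) If $x_t$ is taken from an independent episode of $\pi$, then $\mathbb E\,b(x_t)\le6L^2D/n$.*

*Proof.* (a) Split the main batch into $L$ groups of size $n$. Adding vectors cannot increase a leverage. The event therefore forces all $L$ group leverages to exceed all $L$ pilot leverages. These $2L$ variables are i.i.d., so the probability is at most $\binom{2L}{L}^{-1}\le2^{-L}$.

(b) Let $\ell_1$ be the leverage of $x_t$ with respect to one pilot batch. If $\phi(x_t)$ is added to that batch, its leverage becomes
$$\min_c\{c^2+(1-c)^2\ell_1\}=\frac{\ell_1}{1+\ell_1},$$
which is read as $1$ when $\ell_1=\infty$. The leverages of the $n+1$ vectors within the enlarged batch are the diagonal entries of an orthogonal projection of rank at most $D$. By exchangeability, $\mathbb E[\ell_1/(1+\ell_1)]\le D/(n+1)$. Finally,
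$$\min\{1,5L\ell_1\}\le(5L+1)\frac{\ell_1}{1+\ell_1}.$$
Sum over the $L$ pilot batches. □

Next we show that a promotion of the order of the variance compensates for the effect of noise on the logarithm.

**Lemma 3.** *Let $F\in[0,3]$, $b\in[0,1]$ and $u=3b+(1-b)F$. Let $\omega$ have mean zero and satisfy $\mathbb Ee^{z\omega}\le e^{z^2b/(4L)}$ for all real $z$. Then*
$$\mathbb E\log\psi(u+\omega)\ge\log\psi(F)-e^{-L},\qquad\mathbb E\,\psi(u+\omega)\le\psi(u)+e^{-L}.$$

*Proof.* Put $f=\log\psi$ and $\Lambda=L+1$. On $(-1,1)$ and on $(1,\infty)$ we have $-f''/f'\le\Lambda$. The derivative $f'$ vanishes below $-1$, jumps upward at $-1$ and is continuous at $1$. Hence $f'(w)e^{\Lambda w}$ is nondecreasing. Equivalently, $f(w)=\chi(-e^{-\Lambda w})$ for a convex nondecreasing function $\chi$. Jensen's inequality gives
$$\mathbb Ef(u+\omega)\ge\chi\big(-e^{-\Lambda u}\,\mathbb Ee^{-\Lambda\omega}\big)\ge f\Big(u-\frac{\Lambda b}{4L}\Big)\ge f(u-b).$$
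Now $u-b=2b+(1-b)F\ge\min\{F,2\}$, and $\sup f-f(2)\le e^{-L}$. This proves the first inequality.

For the second, the function $\psi(w)-(-1-w)_+$ is concave on $\mathbb R$. Since $u\ge0$,
$$\mathbb E\psi(u+\omega)-\psi(u)\le\mathbb E(-1-\omega)_+\le\mathbb Ee^{2L(-1-\omega)}\le e^{-L}.\qquad\square$$

The next lemma is the sampled counterpart of one step of (4).

**Lemma 4.** *Fix a policy $\pi^*$ and a trajectory function $I$ with values in $[0,1]$. Let $\mu$ be the law proportional to $(2+I)P_{\pi^*}$, and define*
$$\Phi(\pi)=-\mathbb E_\mu\sum_{t<N}\log\pi(a_t\mid s_t)\ \ge0.$$
*Under Assumption 1, if $W\ge I$, then $\pi^+=\mathrm{Refit}(\pi,W)$ satisfies*
$$\mathbb E[\Phi(\pi)-\Phi(\pi^+)]\ge\log\frac{2+\mathbb E_{\pi^*}I}{2+\mathbb E_\pi W}-\frac{\varepsilon}{12}.$$

*Proof.* Condition on the pilot batches, which fixes $b$. Write $\mathbb E'$ for expectation over the main batch. Starting from $U_N=W$, define
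$$\begin{aligned}F(x_t)&=\mathbb E[U_{t+1}(s_{t+1})\mid x_t],\\u(x_t)&=3b(x_t)+(1-b(x_t))F(x_t),\\U_t(s)&=\sum_a\pi(a\mid s)\,u(s,a).\end{aligned}$$
These functions take values in $[0,3]$. By Assumption 1, $F$ is linear in $\phi_t$ at each time. By backward induction, $\mathbb E'[w_t\mid h_t]=U_t(s_t)$ and $\mathbb E'[w_{t+1}\mid h_t,a_t]=F(x_t)$.

Fix a time-$t$ pair $x$. Condition also on the time-$t$ pairs $x_t^i$ of the main batch. The responses $w^i_{t+1}$ are then independent, lie in $[0,3]$ and have means $F(x^i_t)$.

Suppose that $b(x)<1$ and $\ell(x)\le\bar\ell(x)$. Then $\hat F(x)=\sum_ic_iw^i_{t+1}$, where
$$\sum_ic_i\phi(x^i_t)=\phi(x),\qquad\|c\|^2=\ell(x)\le\frac{b(x)}{5L}.$$
By linearity of $F$, the error $\omega=(1-b(x))(\hat F(x)-F(x))$ has mean zero. By Hoeffding's lemma, its moment generating function is at most
$$\exp(9z^2\ell(x)/8)\le\exp\big(z^2b(x)/(4L)\big).$$
Thus Lemma 3 applies to $\hat Q(x)=\psi(u(x)+\omega)$. It also applies when $b(x)=1$, since then $\omega=0$.

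In the remaining case we use only $1\le\hat Q\le4$. Let $\eta(x)$ be the probability of $\ell(x)>\bar\ell(x)$ given the pilots. We obtain
$$\begin{aligned}\mathbb E'\log\hat Q(x)&\ge\log\psi(F(x))-e^{-L}-2\eta(x),\\\mathbb E'\hat Q(x)&\le\psi(u(x))+e^{-L}+2\eta(x).\end{aligned}\tag{5}$$

Put $V_t=\psi(U_t)\ge2$. Concavity of $\psi$ on $[0,3]$ gives
$$\psi(F)\ge\mathcal TV_{t+1},\qquad\sum_a\pi(a\mid s)\psi(u(s,a))\le V_t(s).$$
Use the first line of (5) for the numerator of $\pi^+$. Use the second line and Jensen's inequality for its normalizer. This yields
$$\mathbb E'\log\frac{\pi^+(a\mid s)}{\pi(a\mid s)}\ge\log\frac{\mathcal TV_{t+1}(s,a)}{V_t(s)}-2e^{-L}-2\eta(s,a)-\sum_{a'}\pi(a'\mid s)\eta(s,a').$$

Sum over $t$ and integrate against $\mu$. Since $V_N=2+W\ge2+I$, Lemma 1 bounds the main term from below by $\log((2+\mathbb E_{\pi^*}I)/v)$, where $v$ is the mean of $V_0(s_0)$. Since $w_t\le w_{t+1}+3b(x_t)$ and $V_0\le2+U_0$,
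$$\log v\le\log(2+\mathbb E_\pi W)+\tfrac32\sum_{t<N}\mathbb E_\pi b(x_t).$$
Finally, average over the pilots, on which $\mu$ does not depend. By Lemma 2 and (3), the total error is at most
$$\frac{9NL^2D}{n}+6N2^{-L}\le\frac\varepsilon{12}.\qquad\square$$

*Proof of Theorem 2.* The number of episodes is $BT(n'+2Ln)$, which gives the stated bound.

Given $\pi_l$, the elite mass $\beta_l=\mathbb E_{\pi_l}W_l$ is distributed as the $k$th smallest of $n'$ independent uniform variables. Call an iteration *regular* if $\rho\le\beta_l\le\rho+\varepsilon/2$. By Hoeffding's inequality, an iteration is irregular with probability at most $2e^{-n'\varepsilon^2/8}$. Hence all $BT$ iterations are regular with probability at least $1-\delta/2$. In a regular iteration, $P_{\pi_l}(Y\ge y_l)\ge\rho$, so $q_\rho(\pi_l)\ge y_l$.

Fix a policy $\pi^*$, and put $y=q_{\rho+\varepsilon}(\pi^*)$ and $I=\mathbf 1\{Y\ge y\}$. In one run, let $l^*$ be the first iteration that is irregular or has $y_l\ge y$. Set $l^*=T$ if there is none.

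The event $\{l<l^*\}$ is determined before Refit is called at iteration $l$. On this event $W_l\ge I$, so by Lemma 4 the conditional expected decrease of $\Phi$ is at least
$$\log\frac{2+\rho+\varepsilon}{2+\rho+\varepsilon/2}-\frac\varepsilon{12}\ge\frac\varepsilon{12}.$$
Since $\Phi\ge0$ and $\Phi(\pi_0)=N\log|A|$, summation gives
$$\mathbb E\,l^*\le12N\log|A|/\varepsilon\le T/2.$$
Thus $\Pr(l^*=T)\le1/2$. With probability at least $1-\delta/2$, some run has $l^*<T$. If all iterations are also regular, then $q_\rho(\hat\pi)\ge\hat y\ge y$.

The last event has probability at least $1-\delta$ for every $\pi^*$, and it shrinks as $y$ increases. Taking a maximizing sequence of policies completes the proof. □

For Problem 2 we first treat a fixed weight.

**Lemma 5.** *Under Assumption 1, fix $W(s_N)\in[0,1]$ and $\zeta\in(0,1)$. With $\tilde O(DN^2\log|A|/\zeta^2)$ episodes one can find, with probability at least $1-\delta$, a mixture whose mean weight is within $\zeta$ of $\sup_\pi\mathbb E_\pi W$, together with estimates of its values $G,H_1,\dots,H_m$ to accuracy $\zeta$.*

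*Proof.* Use (3) with $\varepsilon=\zeta/2$, and iterate Refit $T$ times from the uniform policy. Apply Lemma 4 with $I=W$, sum over the iterations, and use $\log z\ge1-1/z$. For every $\pi^*$,
$$\mathbb E\Big[\frac1T\sum_{l<T}\big(\mathbb E_{\pi^*}W-\mathbb E_{\pi_l}W\big)\Big]\le3\Big(\frac{N\log|A|}{T}+\frac\varepsilon{12}\Big)\le\frac\varepsilon2.$$
Take the supremum over $\pi^*$. By Markov's inequality, the uniform mixture of the iterates is $\zeta/2$-optimal with probability at least $1/2$.

Repeat this $B$ times. Estimate the means of $W,J,Z_1,\dots,Z_m$ under each mixture to accuracy $\zeta/4$, which takes $\tilde O(\zeta^{-2})$ episodes by Hoeffding's inequality. Return the mixture with the largest estimated weight. □

The rest is a standard cutting-plane reduction. We use Grünbaum's theorem [20]: a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

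*Proof of Theorem 3.* Put $\zeta=\varepsilon/8$. Divide the failure probability among the calls to Lemma 5 below, and assume that all succeed. For a target $g\in[0,1]$, define
$$\mathbf u(\pi)=\big(G(\pi)-g,\ d_1-\varepsilon-H_1(\pi),\ \dots,\ d_m-\varepsilon-H_m(\pi)\big).$$
This vector and its empirical estimates lie in $[-1,1]^{m+1}$. Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$. For $\lambda\in\Delta$, maximizing $\lambda^\top\mathbf u$ is equivalent to maximizing the mean of
$$W_\lambda=\lambda_0J+\sum_{i\ge1}\lambda_i(1-Z_i).$$

To test $g$, start with $C=\Delta$. While $\operatorname{vol}C\ge(\zeta/2)^m\operatorname{vol}\Delta$, apply Lemma 5 to $W_\lambda$, where $\lambda$ is the centroid of $C$. This gives a policy and an estimate $\hat{\mathbf u}$.

- If $\lambda^\top\hat{\mathbf u}<-2\zeta$, reject $g$ and stop.
- Otherwise replace $C$ by $C\cap\{\lambda':\lambda'^\top\hat{\mathbf u}<-2\zeta\}$.

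Accept $g$ if the loop ends without rejection. By Grünbaum's theorem, the test makes $O(m\log(1/\zeta))$ calls.

If $g\le G^*_\varepsilon$, then $\sup_\pi\lambda^\top\mathbf u(\pi)\ge0$ for every $\lambda$. Such a target is always accepted.

If $g$ is accepted, some convex combination of the recorded estimates has every coordinate at least $-3\zeta$. Otherwise the minimax theorem gives $\lambda^\circ\in\Delta$ with $\lambda^{\circ\top}\hat{\mathbf u}<-3\zeta$ for every recorded $\hat{\mathbf u}$. The final set $C$ would then contain $\lambda^\circ+(\zeta/2)(\Delta-\lambda^\circ)$, contradicting its volume. The corresponding mixture has $\mathbf u\ge-4\zeta$, that is,
$$G\ge g-\varepsilon/2,\qquad H_i\le d_i-\varepsilon/2.$$
Bisection on $g$ finds an accepted target $g\ge G^*_\varepsilon-\varepsilon/2$ in $O(\log(2/\varepsilon))$ tests. □

Theorem 3 bounds episodes only. We do not claim that exact centroids can be computed in time polynomial in $m$.

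**Corollary 1.** *Consider a linear MDP with finitely many actions. Suppose that $J$ and the $Z_i$ are time averages of observed signals in $[0,1]$ whose conditional means are linear in $\phi_t$. Then Theorem 3 holds. Without constraints, an $\varepsilon$-optimal mixture is found with probability at least $1-\delta$ from $\tilde O(DN^2\log|A|/\varepsilon^2)$ episodes.*

*Proof.* It suffices to establish Lemma 5 for $W_\lambda$. After adding a constant feature, $W_\lambda$ is the average of signals $r_t\in[0,1]$ with linear conditional means.

Simulate the following process. After action $a_t$, stop with probability $1/(N-t)$, independently of the past. On stopping, enter an absorbing state labeled $1$ with probability $r_t$, and one labeled $0$ otherwise. Add an indicator feature for each absorbing state, and set the other features to zero there.

The new transition law is a mixture of linear ones, so Assumption 1 holds with the final label as outcome. The stopping time is uniform, so the mean label under any policy equals its mean of $W_\lambda$. Apply Lemma 5 to this process, and evaluate $G$ and the $H_i$ on ordinary episodes. □

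For finite MDPs, Corollary 1 gives $\tilde O(|S||A|N^2\log|A|/\varepsilon^2)$ episodes. Up to logarithms, this is within a factor $N$ of the minimax rate for time-dependent transitions [21].

## V. Two Examples

### A. The Parameter Fit Can Converge to Infeasible Policies

**Proposition 1.** *For every $\rho\in(0,1)$, there is a feasible deterministic two-step problem with the following property. Run the idealized update [1, Eq. (11)] on product distributions over deterministic policies, starting from the uniform one, with exact evaluations. For any gains $\alpha_l\in(0,1]$ with $\sum_l\alpha_l=\infty$, the probability of sampling a feasible policy tends to zero.*

*Proof.* Take $|A|>\max\{4/\rho,1/(1-\rho)\}$, $J\equiv1$ and $d=1/4$. At the first step, action 1 enters a room, and every other action results in $Z=1/2$. In the room, action 1 gives $Z=0$, and every other action gives $Z=1$.

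Let $x$ and $z$ be the probabilities of action 1 at these two states. Suppose that $x\le1/|A|$ and $x+z\le2/|A|$, as holds initially. Then $xz<\rho<1-x$. The elite therefore consists of all feasible policies and some or all of those that avoid the room, with ties broken independently of the policy. Its mass is some $\beta\ge\rho$. Since $z\le\rho/2$, moment matching gives
$$\begin{aligned}x^+&=x-\alpha_lx(1-z/\beta)\le x-\alpha_lx/2,\\z^+&=z+\alpha_lxz(1-z)/\beta\le z+\alpha_lx/2.\end{aligned}$$
Both assumed bounds persist, and $x\to0$. The feasible mass $xz$ therefore tends to zero. □

The parameter fit averages the action in the room over elite policies that never enter it. Update (2) uses only trajectories that do. By Theorem 1, it is safe with probability at least $\rho$ for all $l>2(\kappa+1)\log|A|/(1-\rho)$.

### B. The Iteration Bound Is Tight

**Proposition 2.** *Let $p=\rho+\varepsilon\le1$ and $N\ge4\log(p/\rho)$. There is a two-action problem in which some policy is safe with probability $p$, but the exact iteration from the uniform policy has $q_\rho(\pi_l)<0$ for all $l\le\rho N/(8\varepsilon)$.*

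*Proof.* Put $\nu=4\log(p/\rho)/N$. The system is either intact or permanently broken, and it starts intact. A careful action leaves it unchanged. A risky action breaks it with probability $\nu$. An episode that ends intact is safe with probability $p$, and all other episodes are unsafe. The score depends only on safety.

At an intact state, the careful action has the larger value in (2), and the risky action has at least $1-\nu$ times that value. Hence the risky action has probability at least $(1-\nu)^l/2$ under $\pi_l$. This is at least $1/4$ for $l\le1/(2\nu)$. The probability of safety is then at most
$$p(1-\nu/4)^N<pe^{-\nu N/4}=\rho.$$
Finally, $1/(2\nu)\ge\rho N/(8\varepsilon)$. □

## VI. Conclusions and Discussions

Feasibility-first selection is globally convergent when the CE fit is applied to trajectories. With exact updates, it solves a joint chance-constrained problem in any environment with finitely many actions, up to an arbitrarily small slack in the probability level. With linear transitions, a sampled version explores on its own and needs a number of episodes linear in the feature dimension. It ranks single noisy rollouts and allows several constraints, which addresses the three limitations identified in [1] within this class.

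The results have limits of their own. The sample bounds require known features and finitely many actions, so they do not cover the Gaussian search over neural network weights used in [1]. Theorem 1 counts exact iterations and does not imply sample efficiency in general environments. The sampled algorithms guarantee feasibility of their output, but their training episodes may be unsafe. We do not know whether the extra factor $N$ relative to the minimax rate can be removed.
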